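# The Evaluation Cost of Certified Multi-Output Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing can certify a regression model with unbounded outputs from a handful of evaluations per prediction, provided that each output is certified separately. How many evaluations are needed to certify the outputs jointly has remained unknown. In this paper, we answer this question for all black-box defenses, including adaptive defenses that do not use smoothing. Suppose that the model has $d$ inputs and $t$ outputs, a prediction uses $n$ evaluations, and a certificate uses $N$. Against $\ell_2$ attacks, the best Euclidean output radius that can be certified for all robust models exceeds their true robustness tolerance by the factor

$$1+\sqrt{\frac{\min(d,t)}{n\log N}}.$$

This holds up to powers of $\log d$, when $N$ exceeds a fixed polynomial in $d+n$ and the permitted prediction error lies between order $\sqrt d$ and any fixed power of $d$. The same rate holds against every $\ell_p$ attack with $p\ge2$ when $t\ge d$. A tight joint certificate therefore requires nearly $\min(d,t)$ evaluations in every prediction, and no polynomial amount of work at certification time can replace them.

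## 1 Introduction

Randomized smoothing [5] is attractive because it treats the model as a black box, and its cost is the number of model evaluations. For classifiers, this cost falls mostly on certification. Once one class holds a clear majority under noise, a few votes reproduce it, whatever the dimension or the number of classes. Miri Rekavandi, Farokhi, Ohrimenko and Rubinstein [18] brought this property to regression. Their $\alpha$-trimmed predictor tolerates unbounded outputs, and their experiments use as few as five or ten evaluations per prediction. They certify one coordinate at a time and describe joint certification as the general case. The distinction matters: a box of $t$ certified intervals can have a Euclidean radius $\sqrt t$ times larger than any change the attacker can cause.

One might hope to remove this factor through better aggregation, correlated noise or adaptive queries, while keeping prediction cheap. In this paper, we prove that this is impossible, and we determine the trade-off up to logarithmic factors. Our main result is a lower bound for arbitrary black-box defenses (Theorem 1). It assumes nothing about the queries or the aggregation rule, and it asks the defense to approximate the model only very coarsely. We then give a certifier that attains the bound (Theorem 2).

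## 2 Preliminaries

A base model is a Borel function $f:\mathbb R^d\to\mathbb R^t$, and $m=\min(d,t)$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell_p$ norm, and $\|\cdot\|$ for the operator norm. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences.

**Threat model.** Fix $2\le p\le\infty$. The attacker knows the model and the defense, and replaces $x$ by any $x'$ with $\|x'-x\|_p\le\epsilon_x$. The attacker does not see the random coins of a prediction. An *$(n,N)$-defense* consists of two randomized algorithms with Borel decision rules:

- The *predictor* evaluates $f$ at most $n$ times and returns $g^f(x)\in\mathbb R^t$.
- The *certifier* evaluates $f$ at most $N$ times and returns a center $y\in\mathbb R^t$ and a radius $R\in[0,\infty]$.

Both may query any points adaptively and compute without limit. Different calls use independent coins and share no state.

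**Randomized smoothing.** A smoothing predictor aggregates $f(x+\sigma e_1),\dots,f(x+\sigma e_n)$ for independent $e_i\sim\mathcal N(0,I)$. Examples of aggregation rules are the mean [19], the median [4], the $\alpha$-trimmed mean [18], and the center of a small ball containing half the values [15].

## 3 Method

### 3.1 Jointly Certified Regression

We use the probabilistic certificate of [19, 18], with a Euclidean ball as the accepted region.

**Definition 1.** *(Sound Defense). A certificate $(y,R)$ is valid for $(f,x)$ if*

$$\mathbb P\{|g^f(x')-y|\le R\}\ge 3/4\quad\text{whenever }\|x'-x\|_p\le\epsilon_x. \tag{1}$$

*A defense is sound if, for every base model $f$ and every $x$, its certificate is valid with probability at least $3/4$.*

Soundness alone is achieved by returning $R=\infty$ or by predicting a constant. To exclude these, we ask for a useful answer in the most favorable case, when the base model is already robust everywhere.

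**Definition 2.** *(Loss and Accuracy). A model is robust if $\|z-z'\|_p\le\epsilon_x$ implies $|f(z)-f(z')|\le\epsilon_y$. A defense $(\kappa,B)$-serves the pair $(f,x)$ if, with probability at least $3/4$, its certificate satisfies*

$$R\le\kappa\epsilon_y\qquad\text{and}\qquad|y-f(x)|\le B\epsilon_y. \tag{2}$$

*It has loss $\kappa$ and accuracy $B$ if it $(\kappa,B)$-serves every pair with $f$ robust.*

The defense may know all these parameters. By rescaling inputs and outputs, the attainable pairs $(\kappa,B)$ do not depend on $\epsilon_x$ or $\epsilon_y$. Let $\kappa^*$ be the infimum of the loss over sound $(n,N)$-defenses with accuracy $B$.

A defender who was promised a robust model could return $f(x)$ and attain loss $1$ with one evaluation. Thus $\kappa^*$ measures the price of having no such promise.

### 3.2 A Lower Bound for All Black-Box Defenses

Our main result is the following (proof in Appendix A).

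**Theorem 1.** *(Cost of Joint Certification). There is an absolute constant $c_0>0$ with the following property. Let $2\le p\le\infty$ and $d,t,n,N,B\ge1$. Put*

$$L=\log(2+B+m),\qquad \kappa_0=\frac{c_0}{L^3}\sqrt{\frac{m}{n\,(L+\log N)}}. \tag{3}$$

*Then $\kappa^*\ge\max(1,\kappa_0)$. Moreover, if $\kappa_0\ge1$, there is a distribution on pairs $(f,x)$ with $f$ robust such that every sound $(n,N)$-defense fails to $(\kappa_0,B)$-serve a fraction at least*

$$\frac{c\,m}{L^2(B^2+m)} \tag{4}$$

*of the pairs.*

Three features are worth noting. (i) The budgets play very different roles, since doubling $n$ has about the same effect as squaring $N$. (ii) Giving up accuracy helps little, since $B$ enters (3) only through its logarithm. (iii) The failures need not be rare. For $t\ge d$ and $B=O(\sqrt d)$, which is the accuracy of Gaussian smoothing, the fraction (4) is at least of order $1/\log^2d$. The theorem also applies to defenses that achieve probabilities higher than $3/4$.

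The proof compares predictions at two nearby random inputs $x^0+u$ and $x^0-u$. The model is a random linear map $A$ plus Gaussian noise spread over many length scales. There are three steps.

1. If the predictor queries a point much more often than a nearby certifier does, that value could be corrupted without detection. By soundness, we may erase it.
2. The remaining queries of the two predictions lie nearly in one hyperplane orthogonal to $u$. This follows from hypercontractivity.
3. Values on such a set carry little information about $Au$. An accurate predictor must nevertheless move in the direction $Au$ on average. Its two outputs must therefore differ by much more than $|Au|$.

### 3.3 A Matching Certificate Against $\ell_p$ Attack

The bound is attained by averaging. Averaging has breakdown point zero, which is why [19] assumes bounded outputs and [18] trims. Our certifier instead checks that distant outputs are rare at every attacked input. It does so by reweighting a single sample, using truncated importance sampling [10].

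Take $\epsilon_x=\epsilon_y=1$ and set

$$a=\sqrt{\tfrac18\log N},\qquad \sigma=\frac{d^{1/2-1/p}}{a},\qquad \gamma=\frac1{100n},\qquad \rho=C_1\sqrt{1+\frac{m_p}{\log N}}.$$

Here $C_1$ is a large absolute constant, $m_2=m$, and $m_p=d\log(2dn)$ for $p>2$. Let $V=\{v:\|\sigma v\|_p\le1\}$, and let $\Pi$ be the projection onto the Euclidean unit ball.

**Algorithm 1: Prediction and certification at $x$.**

*Prediction.* Return the average of $n$ independent values $f(x+\sigma e)$, where $e\sim\mathcal N(0,I)$.

*Certification.*

- Draw independent $e_0,\dots,e_{N-1}\sim\mathcal N(0,I)$ and put $y_0=f(x+\sigma e_0)$.
- Define $\Delta(e)=(f(x+\sigma e)-y_0)/\rho$ and $\Psi(e)=\big(\Pi\Delta(e),\ \mathbf 1\{|\Delta(e)|>1\}\big)$.
- With $w_v(e)=\exp(\langle v,e\rangle-|v|^2/2)$, define
$$\hat\mu(v)=(\hat\mu_1(v),\hat\mu_2(v))=\frac1{N-1}\sum_{i=1}^{N-1}\min\{w_v(e_i),N^{1/4}\}\,\Psi(e_i).$$
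- Return $y=y_0+\rho\hat\mu_1(0)$. If $\sup_V\hat\mu_2>3\gamma$, return $R=\infty$. Otherwise return
$$R=\rho\Big(\sup_{v\in V}|\hat\mu_1(v)-\hat\mu_1(0)|+\gamma+3/\sqrt n\Big).$$

**Theorem 2.** *(Joint Certification of Unbounded Outputs). If $N\ge C(d+n)^8$, then Algorithm 1 is a sound $(n,N)$-defense with accuracy $C\sqrt d$ and loss*

$$1+\frac{C}{\sqrt n}\sqrt{1+\frac{m_p}{\log N}}. \tag{5}$$

The proof is in Appendix B. Together, the two theorems determine the optimal loss.

**Corollary 1.** *(Optimal Trade-Off). Suppose that $p=2$ or $t\ge d$. Let $N\ge C(d+n)^8$, and let $B\ge C\sqrt d$ be bounded by a fixed polynomial in $d$. Up to constants and powers of $\log(2d)$,*

$$\kappa^*\asymp1+\sqrt{\frac{\min(d,t)}{n\log N}}.$$

*Proof.* Here $L=O(\log(2d))=O(\log N)$, so Theorem 1 gives the lower bound. For $p=2$, the upper bound is (5). For $p>2$ we have $m=d$. In that case $m_p\le3d\log(2d)$ if $n\le d^2$, and (5) is bounded by a constant if $n>d^2$. □

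## 4 Worked Examples

Our results are theoretical, and the following examples are analytic.

**The identity map.** Let $f(x)=x$, $d=t$, $p=2$ and $\epsilon_x=\epsilon_y=1$. The attacker can shift any one coordinate of the $\alpha$-trimmed prediction by $\pm1$. Every valid interval therefore has half-width at least $1$, and the certified box has radius at least $\sqrt t$. Center smoothing [15] reports at least the radius of a ball holding half the noisy outputs, which has order $\sigma\sqrt t$. Neither obstruction disappears as $n$ grows. Algorithm 1 certifies the radius $1+O(\sqrt{t/n})$.

**Positions and dense outputs.** The camera position studied in [18] has three coordinates. Against $\ell_2$ attacks, Theorem 2 then gives constant loss with a constant number of evaluations per prediction. A depth map or a restored image has $t$ proportional to $d$. For such outputs, with polynomial $N$ and $B$, Theorem 1 shows that constant $n$ forces a worst-case loss of $t^{1/2-o(1)}$. Constant loss forces $n\ge t^{1-o(1)}$.

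## 5 Related Work

The closest studies are [18, 19], whose probabilistic certificate we adopt, and center smoothing [15], which gives joint certificates in general metric spaces. Median smoothing [4] treats coordinates separately. More recently, Zhang and Frank [24] sharpened scalar certificates using variances and gradients, and Figueiredo et al. [7] extended $\alpha$-smoothing to multimodal predictions. Zargarbashi et al. [23] reduce the cost of certifying classifiers by weakening soundness to a marginal guarantee. These works construct defenses. To our knowledge, no earlier work shows that every randomized black-box defense needs polynomially many evaluations per prediction for a tight joint certificate.

The impossibility results of [2, 16, 22] concern classifiers smoothed with additive noise, and give no dimension barrier for $\ell_2$ attacks. Ashtiani et al. [1] study the queries needed to certify a fixed classifier. Local Lipschitz filters [11, 17] must return a Lipschitz function for every base function, whereas our certifier may decline and our predictor may substantially alter even a robust model.

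Several steps of our proof have precedents. Erasing frequently queried positions follows the idea of Katz and Trevisan [13] for locally decodable codes. Inequality (10) extends, for Gaussian kernels, an inequality of Vybíral [21] that has been used in lower bounds for numerical integration [14]. The $\sqrt{\log}$ extension step is in the spirit of [12]. The final comparison resembles the van Trees argument [8].

## 6 Conclusion

We determined, up to logarithmic factors, how the best joint certificate depends on the numbers of evaluations used for prediction and certification. Cheap prediction, which is available for classifiers and for single outputs, cannot be combined with tight certification of many outputs.

The case $p>2$ with $t\ll d$ remains open, as do the exact logarithmic factors. Our hard models are robust in the sense of Definition 2 but are not continuous. The lower bound does not cover predictors that may abstain or that share state with the certifier. Finally, we count only model evaluations, and do not claim that the suprema in Algorithm 1 can be computed efficiently.

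**Broader Impact.** These bounds indicate when low-latency systems with many outputs need information about the model beyond its evaluations in order to be certified tightly.

## A Proof of the Lower Bound

This appendix proves Theorem 1. We use the following standard facts [3, 6, 20], where $G$ is a standard Gaussian vector in $\mathbb R^k$.

- **(F1)** If $\phi$ is 1-Lipschitz, then $\phi(G)-\mathbb E\phi(G)$ is sub-Gaussian with variance proxy $1$. In particular, $\mathbb P\{|G|>2\sqrt k\}\le e^{-k/2}$.
- **(F2)** The maximum of $\ell$ centered sub-Gaussian variables with variance proxy $v^2$ has mean at most $v\sqrt{2\log\ell}$. Independence is not required.
- **(F3)** A $t\times\ell$ matrix of independent $\mathcal N(0,1/t)$ entries has expected operator norm at most $1+\sqrt{\ell/t}$.
- **(F4)** (Hypercontractivity.) If $G,G'$ are jointly Gaussian standard vectors with cross-covariance $\varrho I$ and $\varrho^2\le1/5$, then $\|\mathbb E[\phi(G')\mid G]\|_{L^6}\le\|\phi(G')\|_{L^2}$.

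We first show $\kappa^*\ge1$. Take $\epsilon_x=\epsilon_y=1$ and $f(z)=(z_1,0,\dots,0)$. For a sound defense with loss $\kappa$, each input $(2j,0,\dots,0)$ has a valid certificate satisfying (2). Consecutive certified balls intersect, because both contain the prediction at the midpoint with probability at least $3/4$. Hence $2j-2B\le2j\kappa$ for every positive integer $j$, and $\kappa\ge1$.

It remains to prove (4) when $\kappa_0\ge1$, since (4) implies $\kappa^*\ge\kappa_0$. Fix a sound defense. From now on, "served" means $(\kappa_0,B)$-served. The constants $c,C$ do not depend on $c_0$, which we take sufficiently small. Note that $m\ge c_0^{-2}nL^7$ and $\kappa_0\le\sqrt m$.

### A.1 The Hard Instance

Let $\Lambda$ be the least power of two with $\Lambda\ge10^3(B+\sqrt m)$. Set

$$J=1+\log_2\Lambda,\quad k=\Big\lfloor\frac m{16J}\Big\rfloor,\quad M=24Jn,\quad\beta=\Lambda^{-4},$$

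$$\tau^2=\frac1{100kJ},\quad s^2=\frac{\Lambda^2}{4k},\quad\lambda=\frac{\tau^2}{s^2}.$$

Then $J\asymp L$, $\tau\asymp m^{-1/2}$ and $\beta\ge e^{-3J}$. For small $c_0$ we have $M\le m$, and $k/J$ exceeds any prescribed constant.

Rescale so that $\epsilon_x=k^{1/p-1/2}$ and $\epsilon_y=8$, and put $r=8\kappa_0$. Identify $\mathbb R^k$ with the first $k$ coordinates of $\mathbb R^d$.

Let $\mathcal Z$ be a 1-net of the Euclidean ball of radius $\Lambda$ in $\mathbb R^k$, contained in that ball, with $|\mathcal Z|\le(3\Lambda)^k\le e^{Jk}$. Define $\pi:\mathbb R^d\to\mathcal Z$ by projecting onto the ball and taking a nearest net point, with ties broken in a fixed order. By Hölder's inequality, $\|w-w'\|_p\le\epsilon_x$ implies $|\pi w-\pi w'|\le3$.

On $\mathcal Z$ define the positive definite kernel

$$\Sigma=I+\frac1J\sum_{j=0}^{J-1}4^j\Sigma_j,\qquad \Sigma_j(z,z')=\exp\big(-|z-z'|^2/4^{j+1}\big).$$

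Let $W:\mathcal Z\to\mathbb R^t$ have independent centered Gaussian coordinates, each with covariance $\Sigma/t$. Independently, let $A$ be a $t\times k$ matrix of independent $\mathcal N(0,1/t)$ entries. The model is

$$F(z)=Az+W(z),\qquad f=F\circ\pi .$$

If $|z-z'|\le3$, then $\mathbb E|F(z)-F(z')|^2\le2+\frac32|z-z'|^2\le16$. By (F1) and a union bound, $f$ is robust except with probability $|\mathcal Z|^2e^{-t/2}\le\beta$. Also,

$$\mathbb E|F(z)|^2\le\Lambda^2+1+4^J/(3J)\le2\Lambda^2 .$$

Independently of each other and of the model, draw $x^0\sim\mathcal N(0,(s^2-\tau^2)I_k)$ and $u\sim\mathcal N(0,\tau^2I_k)$. Put $x^\pm=x^0\pm u$. Each $x^\pm$ has law $\mathcal N(0,s^2I_k)$, and

$$u\mid x^\pm\ \sim\ \mathcal N\big(\pm\lambda x^\pm,(1-\lambda)\tau^2I_k\big). \tag{6}$$

Gaussian tail bounds show that, except with probability $C\beta$,

$$f\text{ is robust},\quad \|2u\|_\infty\le k^{-1/2},\quad |x^\pm|\le\Lambda,\quad |f(x^\pm)|\le4\Lambda. \tag{7}$$

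On this event, $\|x^+-x^-\|_p\le\epsilon_x$ and $|u|\le1$.

Let $\zeta$ be the probability that $f$ is robust and $(f,x^+)$ is not served. We show that $\zeta$ is at least (4). The distribution in the theorem is then the law of $(f,x^+)$ conditioned on $f$ being robust.

### A.2 Erasing Unchecked Queries

We first amplify the predictor in the standard way (see [9]). Let $\bar g$ run $g$ independently $24J$ times. It returns the first result that is within $2r$ of more than half the results, or $0$ if there is none. It makes at most $M$ queries. If $g$ lands within $r$ of a point $y$ with probability at least $3/4$, then Hoeffding's inequality shows that $\bar g$ lands within $3r$ of $y$, except with probability $e^{-3J}\le\beta$.

For $S\subseteq\mathcal Z$, let $f_S$ be obtained from $f=F\circ\pi$ by setting $F$ to zero on $S$. All these models factor through $\pi$, so we regard queries as points of $\mathcal Z$.

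Fix $F$. Let $q_z(x)$ be $1/|\mathcal Z|$ plus the probability that the certifier queries $z$ on input $(f,x)$. Thus $\sum_zq_z(x)\le N+1$. Define

$$h_z(x)=\Big(\mathbb E\big[\sqrt{q_z(x^-)}\ \big|\ F,\ x^+=x\big]\Big)^2>0,\qquad K=8M^3/\beta^2 .$$

Exchanging $x^+$ and $x^-$ gives the same function $h_z$.

We want to erase the points that the predictor queries with probability above $Kh_z(x)$. Erasing changes the queries of an adaptive predictor, so we use a fixed point.

For $\theta\in[0,1]^{\mathcal Z}$, let $S$ contain each $z$ independently with probability $\theta_z$. Let $b_z(\theta)$ be the probability, over $S$ and independent coins, that $\bar g^{f_S}(x)$ queries $z$. This is a polynomial in $\theta$, and $\sum_zb_z(\theta)\le M$. Brouwer's theorem gives a solution of

$$\theta_z=1-\frac{Kh_z(x)}{\max\{b_z(\theta),Kh_z(x)\}}\qquad(z\in\mathcal Z).$$

The right side is measurable in $(F,x)$ and continuous in $\theta$, so a solution can be selected measurably in $(F,x)$.

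Call the resulting execution of $\bar g^{f_S}(x)$ the *screened run* at $x$, and let $X$ be its set of queries outside $S$. Whether $z$ is ever queried does not depend on the answer stored at $z$. Hence, for fixed $(F,x)$,

$$\mathbb P\{z\in X\}=(1-\theta_z)b_z\le Kh_z(x),\qquad \theta_z>0\ \Rightarrow\ b_z>Kh_z(x). \tag{8}$$

Perform screened runs at $x^+$ and $x^-$ with independent randomness, giving sets $S^\pm$ and $X^\pm$. Let $Y^\pm$ be their outputs projected onto the ball of radius $4\Lambda$. By construction, *given $x^+$, the tuple $(A,W,X^+,Y^+)$ is independent of $u$*. The same holds with minus signs.

**Lemma 1.** *Except with probability $C(\beta+\zeta)$,*

$$|Y^+-Y^-|\le8r\qquad\text{and}\qquad|Y^\pm-f(x^\pm)|\le3r+8B+8 .$$

*Proof.* With $b_z,\theta_z$ taken at $x^+$, put

$$T^+=\{z\in S^+:q_z(x^-)\le b_z/(8M)\}.$$

Define $T^-$ symmetrically. Condition on $F,x^\pm,S^\pm$. Suppose that (7) holds and that both pairs $(f,x^\pm)$ are served. This excludes probability at most $C\beta+2\zeta$.

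Run the certifier at $x^-$ on $f$ and on $f_{T^+}$ with the same coins. The first run queries $T^+$ with probability at most $\sum_zb_z/(8M)\le1/8$. Otherwise the two runs agree. Since $\frac18+3\cdot\frac14<1$, there is a single certificate at $x^-$ that satisfies (2) and is valid for both models. Call its center $y^+$. Then $|y^+-f(x^-)|\le8B$, and $\bar g^{f_{T^+}}(x^+)$ is within $3r$ of $y^+$ except with probability $\beta$.

The symmetric argument gives a center $y^-$. The balls of radius $r$ around $y^+$ and $y^-$ each contain $g^f(x^+)$ with probability at least $3/4$, so $|y^+-y^-|\le2r$. Also $|f(x^+)-f(x^-)|\le8$. The claimed inequalities therefore hold for the outputs $\bar g^{f_{T^\pm}}(x^\pm)$, except with probability $2\beta$. By (7), projecting onto the ball of radius $4\Lambda$ preserves them.

Now remove the conditioning. With the same coins, the runs of $\bar g$ at $x^+$ on $f_{S^+}$ and $f_{T^+}$ agree unless the first queries a point of $S^+\setminus T^+$. Given $(F,x^+)$, that run is independent of $x^-$. By Markov's inequality and (8), the probability of disagreement is at most

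$$\sum_{z:\theta_z>0}b_z\,\mathbb P\Big\{q_z(x^-)>\frac{b_z}{8M}\ \Big|\ F,x^+\Big\}\le\sum_{z:\theta_z>0}b_z\sqrt{\frac{8Mh_z(x^+)}{b_z}}\le M\sqrt{\frac{8M}K}=\beta .$$

The same bound holds at $x^-$. □

### A.3 The Remaining Queries Are Nearly Flat

Put $\eta=C_2\tau\sqrt{J+\log N}$ for a sufficiently large absolute constant $C_2$. Call $X\subseteq\mathcal Z$ *flat* if

$$|\langle u,z-z'\rangle|\le\eta|z-z'|\qquad\text{for all }z,z'\in X\cup\{0\}.$$

**Lemma 2.** *The set $X^+\cup X^-$ is flat except with probability $C\beta$.*

*Proof.* First consider pairs within $X^+\cup\{0\}$. Condition on $x^+$ and $X^+$, with $|x^+|\le\Lambda$. By (6), for any unit vector $v$, the variable $\langle u,v\rangle$ is Gaussian with variance at most $\tau^2$. Its mean has absolute value at most $\lambda\Lambda=4k\tau^2/\Lambda\le\tau$. A union bound over at most $(M+1)^2$ pairs gives failure probability at most $\beta$. The same applies to $X^-\cup\{0\}$.

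For pairs with one point from each run, condition on $(F,x^0)$. With a fresh standard Gaussian $G$, let

$$\tilde x=(1-2\lambda)(x^0+u)+2\tau\sqrt{1-\lambda}\,G .$$

By (6), $\sqrt{h_z(x^+)}=\mathbb E[\sqrt{q_z(\tilde x)}\mid u]$. The squared correlation between corresponding coordinates of $u$ and $\tilde x$ is

$$\frac{(1-2\lambda)^2}{(1-2\lambda)^2+4(1-\lambda)}\le\frac15 .$$

Put $\bar q_z=\mathbb E\,q_z(\tilde x)$, so that $\sum_z\bar q_z\le N+1$. By (F4) and the symmetry of $u$,

$$\big(\mathbb E\,h_z(x^\pm)^3\big)^{1/3}\le\bar q_z. \tag{9}$$

Let $E_{z,z'}$ be the event $|\langle u,z-z'\rangle|>\eta|z-z'|$. It has probability at most $2e^{-\eta^2/(2\tau^2)}$. Given also $u$, the two screened runs are independent. By (8), Hölder's inequality and (9), the probability of a violating pair in $X^+\times X^-$ is at most

$$K^2\sum_{z,z'}\mathbb E\big[h_z(x^+)h_{z'}(x^-)\mathbf 1_{E_{z,z'}}\big]\le K^2(N+1)^2\big(2e^{-\eta^2/(2\tau^2)}\big)^{1/3}.$$

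Since $\log K\le CJ$, this is at most $\beta$ when $C_2$ is large. □

### A.4 Flat Sets Carry Little Information

**Lemma 3.** *Let $D=C_3\eta J\sqrt{M\log M}$ for a sufficiently large absolute constant $C_3$. If $X$ is flat and $|X|\le2M$, then every $\xi\in\mathbb R^X$ satisfies*

$$\Big|\sum_{z\in X}\xi_z\langle u,z\rangle\Big|\le D\,(\xi^\top\Sigma\xi)^{1/2}.$$

*Proof.* We may assume that $X_0=X\cup\{0\}$ has at least two points. Let $H_v$ denote convolution with $\mathcal N(0,v^2I_k)$. We first show that every bounded Borel function $\psi$ satisfies

$$\Big|\sum_{z\in X}\xi_zH_{2^j}\psi(z)\Big|\le\sqrt{2M}\,\|\psi\|_\infty\,(\xi^\top\Sigma_j\xi)^{1/2}. \tag{10}$$

Let $\varphi_z\in L^2(\mathbb R^k)$ be the square root of the density of $\mathcal N(z,4^jI_k)$. Direct integration gives $\langle\varphi_z,\varphi_{z'}\rangle^2=\Sigma_j(z,z')$. The operator $O=\sum_z\xi_z\,\varphi_z\otimes\varphi_z$ therefore has squared Hilbert–Schmidt norm $\xi^\top\Sigma_j\xi$. Its rank is at most $2M$, so its trace norm is at most $\sqrt{2M}(\xi^\top\Sigma_j\xi)^{1/2}$. The sum in (10) is the trace of $O$ composed with multiplication by $\psi$. This proves (10).

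Next we extend $\langle u,\cdot\rangle$ from $X_0$ to a function that Gaussian noise changes only slightly. Define the seminorm

$$\|w\|_*=\max_{z\ne z'\in X_0}\frac{\langle w,z-z'\rangle}{|z-z'|}.$$

It equals the Euclidean norm on differences of points of $X_0$. By (F2), $\mathbb E\|G\|_*\le\ell$, where $\ell=2\sqrt{\log(2M+1)}$.

Let $U(w)$ be $\min_{z\in X_0}(\langle u,z\rangle+\eta\|w-z\|_*)$, clipped to $[-\eta\Lambda,\eta\Lambda]$. By flatness, $U(z)=\langle u,z\rangle$ on $X_0$. Since $U$ is $\eta$-Lipschitz for $\|\cdot\|_*$,

$$\|U-H_vU\|_\infty\le\eta v\ell .$$

Put $\psi_j=U-H_{\sqrt3\,2^j}U$ for $j<J-1$, and $\psi_{J-1}=U$. Since $\Lambda=2^{J-1}$, we have $\|\psi_j\|_\infty\le2\eta\ell\,2^j$ for all $j$. Telescoping gives

$$U=(U-H_1U)+\sum_{j=0}^{J-1}H_{2^j}\psi_j .$$

Apply Cauchy–Schwarz to the first term and (10) to the others:

$$\Big|\sum_z\xi_zU(z)\Big|\le2\eta\ell\sqrt{2M}\Big(|\xi|+\sum_j2^j(\xi^\top\Sigma_j\xi)^{1/2}\Big)\le2\eta\ell\sqrt{2M}\sqrt{1+J^2}\,(\xi^\top\Sigma\xi)^{1/2}.$$

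The last step is Cauchy–Schwarz again, with the definition of $\Sigma$. □

Let $\mathcal E$ be the event that (7) and the conclusions of Lemmas 1 and 2 all hold. Then $\mathbb P(\mathcal E^c)\le C(\beta+\zeta)$.

**Lemma 4.** $\ \mathbb E\big[\langle Y^+-Y^-,Au\rangle\mathbf 1_{\mathcal E}\big]\le CrD$.

*Proof.* The erased sets depend on all of $F$, so the erasures may themselves reveal information about $A$. We account for this by considering every possible erasure pattern.

Condition on $x^0$, on $u$ with $|u|\le1$, and on the coins of the two executions of $\bar g$. We do not condition on $S^\pm$, so the law of $(A,W)$ is unchanged.

Give each execution $M$ query slots. For $\omega\in\{0,1\}^{2M}$, perform both executions, answering slot $i$ with zero if $\omega_i=1$ and with the value of $F$ otherwise. Let $X_\omega$ be the set of points where $F$ is read. Let $V_\omega$ be the difference of the two projected outputs, replaced by zero if its norm exceeds $8r$. The actual screened runs coincide with this procedure for some random $\omega$. On $\mathcal E$, that pattern has $V_\omega=Y^+-Y^-$ and $X_\omega=X^+\cup X^-$.

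For fixed $\omega$, each query location is determined by the values already read, so the usual Gaussian conditioning formulas apply. List the distinct points of $X_\omega$ in the order read. Let $QQ^\top$ be the Cholesky factorization of the matrix $(\Sigma(z,z')+\langle z,z'\rangle)_{z,z'\in X_\omega}$. Write the $t\times|X_\omega|$ matrix of values read as $\Gamma_\omega Q^\top$.

Each column of $\Gamma_\omega$ is conditionally $\mathcal N(0,I/t)$ given the earlier columns. After padding with independent columns, $\Gamma_\omega$ becomes a $t\times2M$ matrix of independent $\mathcal N(0,1/t)$ entries.

The cross-covariance of $Au$ and $F(z)$ is $\langle u,z\rangle I/t$. Given the values read, $Au$ is therefore Gaussian with covariance at most $I/t$ and mean $\Gamma_\omega\nu_\omega$, where

$$\nu_\omega=Q^{-1}(\langle u,z\rangle)_{z\in X_\omega},\qquad |\nu_\omega|^2=\sup_{\xi\ne0}\frac{(\sum_z\xi_z\langle u,z\rangle)^2}{\xi^\top QQ^\top\xi}.$$

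If nothing is read, this mean is zero. Since $\xi^\top QQ^\top\xi\ge\xi^\top\Sigma\xi$, Lemma 3 gives $|\nu_\omega|\le D$ whenever $X_\omega$ is flat. Consequently, pointwise,

$$\langle Y^+-Y^-,Au\rangle\mathbf 1_{\mathcal E}\le8rD\max_\omega\|\Gamma_\omega\|+\max_\omega\big|\langle V_\omega,Au-\Gamma_\omega\nu_\omega\rangle\big| .$$

There are $4^M$ patterns. By (F1)–(F3), the first maximum has mean at most $1+C\sqrt{M/t}\le C$. The vector $V_\omega$ is determined by the values read, so each inner product in the second maximum is centered sub-Gaussian with variance proxy $(8r)^2/t$. By (F2), that maximum has mean at most $Cr\sqrt{M/t}$. This is at most $CrD$, because $\tau\ge c/\sqrt t$. □

### A.5 An Accurate Predictor Must Move

We may assume that $\beta+\zeta$ is below a small absolute constant. Indeed, $\beta$ is small when $c_0$ is, and (4) is immediate if $\zeta$ exceeds an absolute constant.

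Recall that $\mathbb E|x^+|^2=\Lambda^2/4$, that $\mathbb E A^\top A=I$, and that $W$ is centered and independent of $A$. Hence

$$\mathbb E\langle f(x^+),Ax^+\rangle=\mathbb E\langle\pi x^+,x^+\rangle\ge\mathbb E\big[|x^+|^2\mathbf 1\{|x^+|\le\Lambda\}\big]-\mathbb E|x^+|\ge\Lambda^2/5 .$$

On $\mathcal E$, we have $|Y^+-f(x^+)|\le32(B+\sqrt m)\le\Lambda/30$. Also $\mathbb E|Y^+-f(x^+)|^4\le C\Lambda^4$. By Cauchy–Schwarz,

$$\mathbb E|Y^+-f(x^+)|^2\le\Lambda^2/900+C\Lambda^2\sqrt{\beta+\zeta}\le\Lambda^2/100 .$$

Since $\mathbb E|Ax^+|^2=\Lambda^2/4$, it follows that

$$\mathbb E\langle Y^+,Ax^+\rangle\ge\Lambda^2/5-\Lambda^2/20\ge\Lambda^2/8 .$$

The same holds with minus signs. By (6) and the conditional independence noted before Lemma 1,

$$\mathbb E\langle Y^+-Y^-,Au\rangle=\lambda\,\mathbb E\langle Y^+,Ax^+\rangle+\lambda\,\mathbb E\langle Y^-,Ax^-\rangle\ge\frac{\lambda\Lambda^2}4=k\tau^2. \tag{11}$$

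The same independence, together with $|Y^\pm|\le4\Lambda$ and $\lambda\Lambda\le\tau$, gives

$$\mathbb E\langle Y^\pm,Au\rangle^2\le16\Lambda^2\,\mathbb E\|A\|^2\,\big(\lambda^2\mathbb E|x^\pm|^2+\tau^2\big)\le C\Lambda^2\tau^2 .$$

Split the expectation in (11) between $\mathcal E$ and $\mathcal E^c$. Lemma 4 and Cauchy–Schwarz yield

$$k\tau^2\le CrD+C\Lambda\tau\sqrt{\beta+\zeta}. \tag{12}$$

We have $M=24Jn$, $\log M\le CJ$ and $\tau\le C/\sqrt m$. Therefore

$$rD\le C\kappa_0J^2\sqrt{\frac{n(J+\log N)}m}\le\frac{Cc_0}J .$$

Since $k\tau^2=1/(100J)$, the first term on the right of (12) is at most $k\tau^2/2$ when $c_0$ is small. Hence

$$\beta+\zeta\ge\frac{c\,k^2\tau^2}{\Lambda^2}=\frac{c\,k}{100J\Lambda^2}.$$

For small $c_0$, the term $\beta=\Lambda^{-4}$ is at most half of the right side. As $k\asymp m/L$ and $\Lambda^2\asymp B^2+m$, we conclude that $\zeta\ge cm/(L^2(B^2+m))$. This proves Theorem 1. □

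## B Proof of the Matching Certificate

This appendix proves Theorem 2, with $\epsilon_x=\epsilon_y=1$.

**Uniform estimation.** Fix any base model and condition on $y_0$. Put

$$\mu(v)=(\mu_1(v),\mu_2(v))=\mathbb E\,\Psi(e+v)=\mathbb E[w_v(e)\Psi(e)].$$

By Hölder's inequality, $V$ lies in the Euclidean ball of radius $a$. We claim that, with probability at least $0.98$,

$$\sup_{|v|\le a}|\hat\mu(v)-\mu(v)|\le\gamma. \tag{13}$$

Since $|\Psi|\le2$ and $\mathbb Ew_v^2=e^{|v|^2}\le N^{1/8}$, truncating the weights causes bias at most $2N^{-1/4}\mathbb Ew_v^2\le2N^{-1/8}$.

The summands of $\hat\mu(v)$ have norm at most $2N^{1/4}$. For fixed $v$ and $h>0$, a variance bound and the bounded differences inequality [3] give

$$\mathbb P\Big\{|\hat\mu(v)-\mathbb E\hat\mu(v)|>\frac{2N^{1/4}(1+h)}{\sqrt{N-1}}\Big\}\le e^{-h^2/2}.$$

Apply this on a $(1/N)$-net of the ball, of size at most $(3aN)^d$, with $h=C\sqrt{d\log N}$. The total failure probability is at most $0.01$.

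With probability at least $0.99$, the average of the $|e_i|$ is at most $100\sqrt d$. In that case $\hat\mu$ and $\mathbb E\hat\mu$ are both $2N^{1/4}(100\sqrt d+a)$-Lipschitz on the ball. Since $d\le N^{1/8}$, the supremum in (13) is then at most

$$2N^{-1/8}+CN^{-1/4}\sqrt{d\log N}\le CN^{-1/8}.$$

This is at most $\gamma$ by the assumption on $N$, which proves (13).

**Soundness.** Suppose that (13) holds and $R<\infty$. Write an attacked input as $x+\sigma v$ with $v\in V$. Then $\mu_2(v)\le4\gamma$. With probability at least $1-4n\gamma=0.96$, all $n$ values drawn by the predictor lie within $\rho$ of $y_0$. In that case the prediction equals $y_0$ plus $\rho$ times the average of the corresponding clipped vectors $\Pi\Delta(e+v)$.

By Chebyshev's inequality, this average is within $3/\sqrt n$ of $\mu_1(v)$ with probability at least $8/9$. The prediction is therefore within $R$ of $y$ with probability at least $0.96-1/9>3/4$.

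**Concentration of robust models.** Let $f$ be robust, so that $|f(z)-f(z')|\le1+\|z-z'\|_p$. We claim that, for large $C_1$,

$$\mathbb P\{|f(x+\sigma e)-f(x+\sigma e_0)|>\rho-1\}\le\gamma/10. \tag{14}$$

For $p>2$, this follows from $\|\sigma(e-e_0)\|_p\le\sqrt d\,\|e-e_0\|_\infty/a$ and a Gaussian union bound.

For $p=2$, the restriction of $f$ to a maximal 1-separated set is 2-Lipschitz. By Kirszbraun's theorem, it extends to a 2-Lipschitz map $\tilde f$ on $\mathbb R^d$, and $|f-\tilde f|\le3$. The Jacobian of $\tilde f$ has rank at most $m$, so its squared Frobenius norm is at most $4m$.

Put $Z=\tilde f(x+\sigma e)$. The Gaussian Poincaré inequality [3] gives $\mathbb E|Z-\mathbb EZ|^2\le4\sigma^2m$. By (F1),

$$|Z-\mathbb EZ|\le2\sigma\big(\sqrt m+\sqrt{2\log(20/\gamma)}\big)$$

except with probability $\gamma/20$. Apply this to both samples. Since $\sigma=1/a$ and $\log(20/\gamma)\le C\log N$, we obtain (14).

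**Loss and accuracy.** For every $v\in V$, robustness gives $|f(x+\sigma(e+v))-f(x+\sigma e)|\le1$. Hence

$$\sup_{v\in V}\mu_2(v)\le\mathbb P\{|f(x+\sigma e)-y_0|>\rho-1\mid y_0\}.$$

By (14) and Markov's inequality, this is at most $2\gamma$ with probability at least $0.95$. If (13) also holds, the certifier returns a finite radius.

Since $\Pi$ is 1-Lipschitz, $|\mu_1(v)-\mu_1(0)|\le1/\rho$ on $V$. Thus

$$R\le1+3\rho\gamma+3\rho/\sqrt n\le1+4\rho/\sqrt n ,$$

which is (5). Finally, $|y-y_0|\le2\rho\le C\sqrt d$. With probability at least $0.99$ we also have

$$|y_0-f(x)|\le1+\sqrt d\,\|e_0\|_\infty/a\le C\sqrt d .$$

All these events hold together with probability at least $0.92$. This proves Theorem 2. □
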